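# A sharp threshold for the abelian limit in mean-field games with two-sided singular controls for Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stationary mean-field game driven by a Lévy process with finite mean and non-monotone paths, a player pays a strictly convex running cost, and unit prices $q_u$ and $q_d$ for pushing the process up and down. Oliú (2025) proved that, as the discount rate vanishes, a subsequence of discounted equilibria converges to an ergodic equilibrium. Under the same assumptions, we determine when the subsequence can be removed. To each process we attach a non-empty interval $(\theta_-,\theta_+)$. If $q_u/(q_u+q_d)$ lies outside its closure, and the players interact through the mean of a monotone function, the set of discounted equilibria converges for every running cost. If it lies in the interval, there is a running cost for which the equilibrium is unique at all small discount rates and has no limit. For driftless Brownian motion, and for strictly stable processes with jumps of both signs, we compute the interval and settle its endpoints. In the Brownian case, convergence holds for all running costs and monotone interaction functions if and only if one price is at least five times the other.

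## 1. Introduction

Mean-field games (MFG) describe large populations in which each player responds to a statistic of the others; see Lasry and Lions (2007) and Carmona and Delarue (2018). In the stationary version the statistic is computed from the long-run law of the population, and the cost is either discounted or ergodic. The passage from the first criterion to the second, as the discount rate $\epsilon$ tends to zero, is called the *abelian limit*.

For one-sided singular control of diffusions, Cao, Dianetti and Ferrari (2023) proved convergence of the whole family of discounted equilibria, under conditions that make the ergodic equilibrium unique. Two-sided ergodic games for diffusions are studied in Christensen, Mordecki and Oliú (2023). For vanishing discount results on MFG systems with monotone coupling, see Cardaliaguet and Porretta (2019), Gomes, Mitake and Terai (2019) and Terai (2026). Oscillating counterexamples are known in other settings, notably zero-sum stochastic games (Vigeral, 2013) and non-convex Hamilton–Jacobi equations (Ziliotto, 2019).

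We start from the game of Oliú (2025), which is built on the two-sided control problem for Lévy processes of Mordecki and Oliú (2024). Theorem 2.12 of Oliú (2025) gives a sequence $\epsilon_n\to0$ along which discounted equilibria converge to an ergodic one. Equilibria need not be unique there, so one may hope that uniqueness, or a good selection, gives convergence of the whole family.

We show that, for every Lévy process in that framework, this fails for suitable prices and running costs. For monotone interaction functions we also identify the ratios of prices at which it can fail, up to two endpoints. We know of no earlier counterexample or threshold for this model.

The threshold has the following origin. When the prices are very unequal, both optimal barriers move in the same direction as a small $\epsilon$ varies, whatever the running cost. This monotonicity forces convergence. Otherwise the barriers can move in opposite directions, and their effects on the stationary mean can be cancelled up to order $\epsilon^2$. The equilibrium is then decided by the cost just outside the ergodic band, and there we make it oscillate.

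Section 2 gives the framework and the main results. Section 3 characterizes the best response. Section 4 proves convergence and Section 5 constructs the counterexample. Section 6 treats Brownian, stable and compound Poisson processes.

## 2. Framework and main results

### 2.1. Processes, controls and costs

Let $X$ be a Lévy process with finite mean, on a filtered space satisfying the usual conditions, such that neither $X$ nor $-X$ is a subordinator. It starts from $x$ under $\mathbf P_x$, and $\mathbf E=\mathbf E_0$. An admissible control is a pair $(U,D)$ of non-negative, adapted, right-continuous, nondecreasing processes with $U_t,D_t$ integrable. The controlled process is $X^{U,D}=X+U-D$.

For $a<b$, let $X^{a,b}$ be the Skorokhod reflection of $X$ in $[a,b]$, with an initial jump to the nearest barrier if $x\notin[a,b]$. It has a limiting law $\pi^{a,b}$, and the means of its controls grow at most linearly (Andersen et al., 2015).

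Fix prices $q_u,q_d>0$ and a continuous function $f$, and put
$$q=q_u+q_d,\qquad \theta=q_u/q .$$

**Definition 2.1.** A *running cost* is a continuous function $c:\mathbb R^2\to[0,\infty)$ such that each $c(\cdot,y)$ is $C^2$ with minimum at zero, and $\inf\{c_{xx}(x,y):|x|\ge r,\ y\in\mathbb R\}>0$ for every $r>0$.

Assumption 2.5 of Oliú (2025) also contains a growth condition and an integrability condition. Our convergence theorem does not use them. Our counterexamples satisfy them, because there $c_{xx}$ lies between two positive constants.

**Definition 2.2.** A pair $(a,b)$ is an *$\epsilon$-discounted equilibrium* if, for $y=\pi^{a,b}(f)$ and every $x$, reflection in $[a,b]$ minimizes
$$\mathbf E_x\int_{[0,\infty)}e^{-\epsilon t}\big(c(X^{U,D}_t,y)\,dt+q_u\,dU_t+q_d\,dD_t\big)$$
over admissible controls. The set of these pairs is denoted $\mathcal E_\epsilon$.

For processes of bounded variation one may also allow $a=b$. The proof of Proposition 3.4 shows that such a control is never optimal.

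We now define the thresholds. Put
$$I_t=X_t-\inf_{u\le t}X_u,\qquad S_t=\sup_{u\le t}X_u-X_t,$$
$$\sigma_d=\inf\{t:I_t>d\},\qquad \tau_d=\inf\{t:S_t>d\}.$$
For $d>0$ these times are positive, and they have exponential tails because the paths are not monotone. Define two probability measures on $[0,d]$ by
$$\nu_d(g)=\frac{\mathbf E\int_0^{\sigma_d}g(I_t)\,dt}{\mathbf E\sigma_d},\qquad \hat\nu_d(g)=\frac{\mathbf E\int_0^{\tau_d}g(d-S_t)\,dt}{\mathbf E\tau_d}.$$
For $g$ continuous and strictly increasing on $[0,d]$, let
$$W_{d,g}(x)=\int_0^\infty\big(\mathbf E_xg(X^{0,d}_t)-\mathbf E_0g(X^{0,d}_t)\big)\,dt,\qquad V_{d,g}=\frac{W_{d,g}}{W_{d,g}(d)}.$$

**Definition 2.3.** With the extrema taken over all $d>0$ and all such $g$,
$$\theta_-=\inf\nu_d(V_{d,g}),\qquad \theta_+=\sup\hat\nu_d(V_{d,g}).$$

These numbers depend only on the law of $X$. We show in Section 3.1 that $0\le\theta_-<\theta_+\le1$.

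### 2.2. Main results

**Theorem 2.4.** Assume $\theta\notin[\theta_-,\theta_+]$. For every running cost and every continuous monotone $f$, the sets $\mathcal E_\epsilon$ converge in Hausdorff distance to a non-empty compact set as $\epsilon\downarrow0$.

**Theorem 2.5.** Assume $\theta\in(\theta_-,\theta_+)$ and $f(x)=x$. There is a running cost, with $c_{xx}$ between two positive constants, such that:

(i) for every sufficiently small $\epsilon>0$ there is exactly one $\epsilon$-discounted equilibrium $(a^*_\epsilon,b^*_\epsilon)$;

(ii) the limit points of $(a^*_\epsilon,b^*_\epsilon)$ as $\epsilon\downarrow0$ form a segment $\{(a,a+d):a'\le a\le a''\}$ with $a'<a''$.

We say that *the full abelian limit holds* for $(X,q_u,q_d)$ if the conclusion of Theorem 2.4 is true.

**Corollary 2.6.**

(i) For driftless Brownian motion, the full abelian limit holds if and only if $\max(q_u/q_d,\,q_d/q_u)\ge5$.

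(ii) Let $X$ be strictly $\alpha$-stable, $1<\alpha<2$, with jumps of both signs, and put $\rho=1-\hat\rho=\mathbf P(X_1>0)$. The full abelian limit holds if and only if $\theta\notin(\theta_-,\theta_+)$. Here $\theta_-=\mathbf P(\beta+\beta'>1)$ for independent $\mathrm{Beta}(\alpha\rho,\alpha\hat\rho+1)$ variables $\beta,\beta'$. Exchanging $\rho$ and $\hat\rho$ gives $1-\theta_+$.

(iii) For a driftless compound Poisson process with jumps of both signs, the full abelian limit fails for all $q_u,q_d>0$.

For a general process we make no claim when $\theta=\theta_\pm$.

## 3. The best response in the discounted problem

### 3.1. Reflected processes

Pathwise, $X^{a,b}_t$ is nondecreasing in each of $x,a,b$, and it commutes with their simultaneous translation. It is therefore 1-Lipschitz in $(x,a,b)$ for the maximum norm. For step paths these facts follow from the recursion $x\mapsto((x+\Delta)\vee a)\wedge b$. They extend to all paths by continuity of the Skorokhod map (Kruk et al., 2007).

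Started from $a$, the process equals $a+I$ before $\sigma_{b-a}$ and equals $b$ at that time. All copies driven by the same path have then merged. Hence $W_{d,g}$ is finite and continuous. It is strictly increasing on $[0,d]$, by right-continuity of the paths at time zero.

For continuous $g$ and $\epsilon\ge0$, write
$$A_\epsilon g(a,d)=\mathbf E\int_0^{\sigma_d}e^{-\epsilon t}g(a+I_t)\,dt,\qquad B_\epsilon g(b,d)=\mathbf E\int_0^{\tau_d}e^{-\epsilon t}g(b-S_t)\,dt.$$
Let $T_\epsilon(d)$ and $\hat T_\epsilon(d)$ be their respective values for $g=1$. Like $\sigma_d$ and $\tau_d$, they are nondecreasing and right-continuous in $d$. Put
$$F_\epsilon g(x;a,b)=\epsilon\,\mathbf E_x\int_0^\infty e^{-\epsilon t}g(X^{a,b}_t)\,dt,\qquad F_0g(x;a,b)=\pi^{a,b}(g).$$
Denote the values at $x=a$ and $x=b$ by $\underline F_\epsilon g(a,b)$ and $\overline F_\epsilon g(a,b)$. With $d=b-a$ and arguments omitted, the strong Markov property gives
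$$\underline F=\epsilon A+(1-\epsilon T)\overline F,\qquad \overline F=\epsilon B+(1-\epsilon\hat T)\underline F. \tag{1}$$
Solving these equations,
$$\overline F=\frac{B+(1-\epsilon\hat T)A}{T+\hat T-\epsilon T\hat T},\qquad \underline F=\frac{A+(1-\epsilon T)B}{T+\hat T-\epsilon T\hat T}. \tag{2}$$
Passing to the limit shows that (2) also holds for $\epsilon=0$.

**Lemma 3.1.** Let $g$ be continuous and strictly increasing on $[0,d]$, and write $\pi=\pi^{0,d}$. Then
$$0<W_{d,g}(d)=T_0(d)\big(\pi(g)-\nu_d(g)\big)=\hat T_0(d)\big(\hat\nu_d(g)-\pi(g)\big). \tag{3}$$
The *normalization* $k=q\,(g-\pi(g))/W_{d,g}(d)$ satisfies $A_0k(0,d)=-q$, $B_0k(d,d)=q$, and
$$\begin{aligned}\mathbf E\int_0^{\sigma_d}t\,k(I_t)\,dt&=qT_0(d)\big(\nu_d(V_{d,g})-1\big),\\ \mathbf E\int_0^{\tau_d}t\,k(d-S_t)\,dt&=q\hat T_0(d)\,\hat\nu_d(V_{d,g}).\end{aligned} \tag{4}$$

*Proof.* By (1), $(\overline F-\underline F)/\epsilon=T\overline F-A=B-\hat T\underline F$. Letting $\epsilon\downarrow0$ gives (3), and hence the values of $A_0k$ and $B_0k$.

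Start from $x\in[0,d]$, and let $\sigma$ be the first time the process reflected only at zero exceeds $d$. Then
$$F_\epsilon k(x;0,d)-\overline F_\epsilon k(0,d)=\epsilon\,\mathbf E_x\int_0^\sigma e^{-\epsilon t}\big(k(X^{0,d}_t)-\overline F_\epsilon k(0,d)\big)\,dt.$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Since $\pi(k)=0$,
$$q\big(V_{d,g}(x)-1\big)=\mathbf E_x\int_0^\sigma k(X^{0,d}_t)\,dt.$$
Now write $\int_0^{\sigma_d}t\,k(I_t)\,dt=\int_0^{\sigma_d}\int_t^{\sigma_d}k(I_u)\,du\,dt$ and apply the Markov property at $t$. This gives the first line of (4). The second is symmetric. ∎

Applying (3) to the increasing function $V_{d,g}$ gives
$$\nu_d(V_{d,g})<\pi^{0,d}(V_{d,g})<\hat\nu_d(V_{d,g}). \tag{5}$$
In particular $0\le\theta_-<\theta_+\le1$.

The next identities describe the dependence on the width, in the spirit of Krein's method for convolution equations on an interval. They need no regularity of the jump measure. Stieltjes integrals $\int_d^r$ are taken over $(d,r]$, with the usual change of sign if $r<d$.

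**Lemma 3.2.** For continuous $g$, $\epsilon\ge0$ and $d,r>0$,
$$\begin{aligned}A_\epsilon g(a,r)-A_\epsilon g(a,d)&=\int_d^r\overline F_\epsilon g(a,a+u)\,dT_\epsilon(u),\\ B_\epsilon g(b,r)-B_\epsilon g(b,d)&=\int_d^r\underline F_\epsilon g(b-u,b)\,d\hat T_\epsilon(u).\end{aligned} \tag{6}$$
Moreover, the mean of $\pi^{a,b}$ is $M(a,b)=a+m(b-a)$, where
$$m(r)-m(d)=\int_d^rw(u)\,du,\qquad w=\frac{\hat T_0}{T_0+\hat T_0}. \tag{7}$$

*Proof.* By uniform approximation, assume that $g$ is Lipschitz with constant $K$. Take $\epsilon>0$ and $u<v$. Start the process reflected in $[a,a+v]$ from $a$, and compute $F$ for this interval. Apply the strong Markov property at $\sigma_u$ and at $\sigma_v$, and subtract:
$$\epsilon\big(A_\epsilon g(a,v)-A_\epsilon g(a,u)\big)=\epsilon\big(T_\epsilon(v)-T_\epsilon(u)\big)\overline F+\mathbf E_a\big[e^{-\epsilon\sigma_u}\big(F(X^{a,a+v}_{\sigma_u})-\overline F\big)\big].$$
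At time $\sigma_u$ the process is within $v-u$ of the upper barrier. A copy restarted then from that barrier stays within $v-u$ of it, and merges with it by time $\sigma_v$. Therefore
$$\big|A_\epsilon g(a,v)-A_\epsilon g(a,u)-\big(T_\epsilon(v)-T_\epsilon(u)\big)\overline F\big|\le K(v-u)\big(T_\epsilon(v)-T_\epsilon(u)\big).$$
This inequality persists as $\epsilon\downarrow0$. Summing it over partitions with vanishing mesh gives the first identity. The second is symmetric.

For $g(x)=x$, formula (2) reads
$$(T_0+\hat T_0)(r)\,m(r)=A_0g(0,r)+B_0g(0,r)+r\hat T_0(r).$$
By (6), the Stieltjes differential of the right side is $m\,d(T_0+\hat T_0)+\hat T_0\,dr$. As $m$ is Lipschitz, the product rule gives (7). ∎

**Lemma 3.3.** Given $r_0>0$, there is $C$ such that, for $r\ge r_0$, $0\le\epsilon\le1$ and all small $\delta>0$,
$$\mathbf E\int_0^{\tau_r}e^{-\epsilon t}\mathbf 1_{\{S_t\le\delta\}}\,dt\ge\delta/C.$$

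*Proof.* Let $\zeta$ be the exit time of $\delta+X$ from $(0,r_0)$. On $\{t<\zeta\}$ we have $-\inf_{u\le t}X_u\le\delta$, and the range of $X$ on $[0,t]$ is at most $r_0$. Time reversal at $t$ gives $\mathbf P(t<\zeta)\le\mathbf P(S_t\le\delta,\ t\le\tau_r)$.

Take $v\in C_c^\infty$ with $v(0)=0$, $v'(0)>0$ and $v\le0$ outside $(0,r_0)$. If $\mathcal L$ is the generator of $X$, Dynkin's formula gives
$$v(\delta)\le\|v-\mathcal Lv\|_\infty\,\mathbf E\int_0^\zeta e^{-t}\,dt,$$
and the claim follows. ∎

### 3.2. Optimal barriers

A *marginal cost* is a continuous, strictly increasing function $k$ such that, for some $\lambda>0$,
$$k(x+h)-k(x)\ge\lambda(h-2),\qquad x\in\mathbb R,\ h\ge0. \tag{8}$$
For a running cost, the functions $c_x(\cdot,y)$ are marginal costs with a common $\lambda$. Define
$$\Gamma_\epsilon(a,r)=A_\epsilon(k-\epsilon q_d)(a,r)+q,\qquad \hat\Gamma_\epsilon(b,r)=B_\epsilon(k+\epsilon q_u)(b,r)-q.$$
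Both are strictly increasing in their first argument. For $\epsilon\ge0$, an *$(\epsilon,k)$-band* is a pair $a<b$ such that
$$\Gamma_\epsilon(a,b-a)=0=\hat\Gamma_\epsilon(b,b-a).$$

Optimality of reflection is due to Mordecki and Oliú (2024); see Baurdoux and Yamazaki (2015) for one-sided jumps. We include a short proof because we need these particular equations. It uses the convexity argument of Bank and Riedel (2001), and the marginal cost along the reflected process as in Noba and Yamazaki (2020).

**Proposition 3.4.**

(i) For $\epsilon\ge0$, every $(\epsilon,k)$-band satisfies
$$\Gamma_\epsilon(a,r)\ge0\ge\hat\Gamma_\epsilon(b,r)\qquad\text{for all }r>0. \tag{9}$$

(ii) For $\epsilon>0$ there is exactly one $(\epsilon,k)$-band. For a cost with derivative $k$, it gives the only reflecting control that is optimal from every initial point.

*Proof.* For $\epsilon>0$, equations (1) show that $(a,b)$ is a band if and only if
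$$\underline F_\epsilon k(a,b)=-\epsilon q_u,\qquad \overline F_\epsilon k(a,b)=\epsilon q_d. \tag{10}$$
A band for $\epsilon=0$ also satisfies (10), by (2). Now (6) gives
$$\Gamma_\epsilon(a,r)=\int_{b-a}^r\big(\overline F_\epsilon k(a,a+u)-\epsilon q_d\big)\,dT_\epsilon(u)\ge0,$$
because the integrand is nondecreasing and vanishes at $u=b-a$. The other inequality in (9) is symmetric.

Let $\epsilon>0$. For each $d>0$, the equation $\underline F_\epsilon k(a,a+d)=-\epsilon q_u$ has a unique solution $a(d)$. It is continuous in $d$, and $k(a(d))\le-\epsilon q_u\le k(a(d)+d)$. Along this curve $\overline F-\underline F\to0$ as $d\downarrow0$. As $d\to\infty$ the difference tends to infinity by (8), since the copies started from the two barriers are at distance at least $d-I_t-S_t$. Hence (10) has a solution.

Let $X^*,U^*,D^*$ be the corresponding reflection, and put $v=F_\epsilon k(\cdot\,;a,b)/\epsilon$. This function increases from $v(a)=-q_u$ to $v(b)=q_d$. Take any control $(U,D)$ of finite cost. Bound its running cost below by the tangent at $X^*_t$, and apply Fubini's theorem and optional projection. Its cost exceeds that of $(U^*,D^*)$ by at least
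$$\mathbf E_x\int_{[0,\infty)}e^{-\epsilon t}\Big[\big(q_u+v(X^*_t)\big)\,d(U-U^*)_t+\big(q_d-v(X^*_t)\big)\,d(D-D^*)_t\Big].$$
This is non-negative, because $dU^*$ is carried by $\{X^*=a\}$ and $dD^*$ by $\{X^*=b\}$.

By strict convexity and right-continuity, equal costs force $X^{U,D}=X^*$. Taking $|x|$ large and $t=0$ identifies both barriers. ∎

**Lemma 3.5.** Let $0\le\epsilon\le1$.

(i) Every $(\epsilon,k)$-band lies in an interval $[-L,L]$, where $L$ depends on $k$ only through $\lambda$ and a bound for $|k(0)|$.

(ii) Let $k$ range over a set of marginal costs with a common $\lambda$ that is compact for locally uniform convergence. Then the widths of the bands are bounded away from zero, and the bands are uniformly continuous in $(\epsilon,k)$. If all difference quotients of these functions are at least $\lambda$, the bands are Lipschitz in $\epsilon$, uniformly in $k$.

*Proof.* Taking $r=1$ in (9) gives $k(a+1)\ge-q/T_1(1)$ and $k(b-1)\le q/\hat T_1(1)$. Together with (8), this proves (i).

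Put $d=b-a$. The band equations and the bound $\epsilon T_\epsilon\le1$ give
$$k(b)-k(a)\ge q\Big(\frac1{T_\epsilon(d)}+\frac1{\hat T_\epsilon(d)}-\epsilon\Big)\ge\frac q{\hat T_0(2L)}.$$
By equicontinuity, $d$ is bounded below.

Let $(\tilde a,\tilde b)$ be an $(\tilde\epsilon,\tilde k)$-band. By (9) with $r=d$,
$$A_{\tilde\epsilon}(\tilde k-\tilde\epsilon q_d)(\tilde a,d)\ge A_\epsilon(k-\epsilon q_d)(a,d).$$
Replacing $\tilde\epsilon$ by $\epsilon$ changes the left side by $O(|\epsilon-\tilde\epsilon|)$. Hence some $z\in[0,d]$ satisfies
$$\tilde k(\tilde a+z)\ge k(a+z)-C|\epsilon-\tilde\epsilon|.$$
By compactness, for each $\delta>0$ the increments $k(x+\delta)-k(x)$ are bounded away from zero, uniformly in $k$ and in bounded $x$. This gives the required lower bounds for $\tilde a-a$. Exchange the two bands to get the upper bounds, and argue symmetrically for $b$. ∎

## 4. Convergence of the discounted equilibria

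*Proof of Theorem 2.4.* For $0<\epsilon\le1$, let $(a(\epsilon,y),b(\epsilon,y))$ be the band of $c_x(\cdot,y)$, and put
$$\Phi_\epsilon(y)=\pi^{a(\epsilon,y),\,b(\epsilon,y)}(f).$$
By Proposition 3.4, the equilibria are the bands at the fixed points of $\Phi_\epsilon$. By Lemma 3.5(i), $\Phi_\epsilon$ takes values in the compact interval $J=f([-L,L])$.

Convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their derivatives. Thus $y\mapsto c_x(\cdot,y)$ is continuous, and Lemma 3.5(ii) applies for $y\in J$. It follows that $a$, $b$ and $\Phi$ extend continuously to $[0,1]\times J$. In particular, each $\Phi_\epsilon$ has a fixed point.

We next show that the barriers are monotone in $\epsilon$. Fix $(\epsilon,y)$ with band $(a,b)$, and put $d=b-a$ and $g=c_x(a+\cdot,y)$. All error terms below are uniform in $y\in J$. The band equations give
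$$A_0g(0,d)=-q+O(\epsilon),\qquad B_0g(d,d)=q+O(\epsilon).$$
By (2) and (3), $g$ is therefore within $O(\epsilon)$ of its normalization on $[0,d]$. Differentiating in the discount rate, with $a,b,d$ frozen, and using (4), we get
$$\begin{aligned}\partial_\epsilon\Gamma_\epsilon(a,d)&=qT_0(d)\big(\theta-\nu_d(V_{d,g})\big)+O(\epsilon),\\ \partial_\epsilon\hat\Gamma_\epsilon(b,d)&=q\hat T_0(d)\big(\theta-\hat\nu_d(V_{d,g})\big)+O(\epsilon).\end{aligned} \tag{11}$$

Suppose $\theta<\theta_-$. By (5), both derivatives are negative for all $y\in J$ and all $\epsilon$ below some $\epsilon_0>0$. For $\epsilon'$ slightly larger than $\epsilon$, inequality (9) gives
$$\Gamma_{\epsilon'}(a,d)<0\le\Gamma_{\epsilon'}(a(\epsilon',y),d),$$
so $a(\epsilon',y)>a$. In the same way, $b(\epsilon',y)<b$ for $\epsilon'$ slightly smaller than $\epsilon$. Being continuous, both barriers are increasing on $[0,\epsilon_0]$. If $\theta>\theta_+$, both are decreasing.

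Since $f$ is monotone, $\Phi_\epsilon(y)$ is monotone in $\epsilon\in[0,\epsilon_0]$, in a direction that does not depend on $y$. We finish by comparing fixed points, as in Milgrom and Roberts (1994). Suppose that $\Phi$ is nondecreasing in $\epsilon$; otherwise reverse the two inequalities below.

Let $y_n\to y^*$, where $y_n=\Phi_{\epsilon_n}(y_n)$ and $\epsilon_n\downarrow0$. Then $\Phi_0(y^*)=y^*$. For $0<\epsilon<\epsilon_n\le\epsilon_0$,
$$\Phi_\epsilon(y^*)\ge y^*,\qquad \Phi_\epsilon(y_n)\le y_n.$$
So $\Phi_\epsilon$ has a fixed point between $y^*$ and $y_n$. Every subsequential limit of fixed points is therefore a limit along the whole family. Compactness of $J$ gives Hausdorff convergence of the sets of fixed points. Continuity of $a$ and $b$ gives that of $\mathcal E_\epsilon$. ∎

**Remark 4.1.** Let $X$ be strictly stable or a driftless Brownian motion, and suppose the infimum defining $\theta_-$ is not attained. Then the proof also covers $\theta=\theta_-$. Indeed, by scaling, $\nu_d(V_{d,g})=\nu_1(V_{1,g(d\,\cdot)})$. This is a continuous function of the parameters $(a,d,y)$ in (11), which lie in a compact set with $d>0$. It is therefore bounded away from $\theta_-$. The same applies to $\theta_+$.

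## 5. Unique equilibria without a limit

Throughout this section $\theta_-<\theta<\theta_+$.

### 5.1. Expansion of the optimal barriers

**Lemma 5.1.** There are a width $d$ at which $T_0$ and $\hat T_0$ are differentiable, and a function $g\in C^\infty(\mathbb R)$ with $g'>0$, such that
$$\nu_d(V_{d,g})<\theta<\hat\nu_d(V_{d,g}). \tag{12}$$

*Proof.* By uniform approximation, smooth functions with $g'>0$ suffice in Definition 2.3. Choose one pair $(d,g)$ satisfying the left inequality and another satisfying the right one. If neither satisfies (12), then by (5) the number $\pi^{0,d}(V_{d,g})$ is below $\theta$ for the first pair and above $\theta$ for the second.

This number is continuous along the segment joining the two pairs, by the Lipschitz and merging properties of Section 3.1 and dominated convergence. It equals $\theta$ somewhere, and there (5) gives (12).

Finally, both sides of (12) are right-continuous in $d$, because $\sigma_d$ and $\tau_d$ are. Monotone functions are differentiable almost everywhere, so a small increase of $d$ completes the proof. ∎

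Fix this $d$ and write $w=w(d)$. The twelve *moments* of a smooth function $g$ are
$$\mu_{ij}(g)=\mathbf E\int_0^{\sigma_d}t^jg^{(i)}(I_t)\,dt,\qquad \hat\mu_{ij}(g)=\mathbf E\int_0^{\tau_d}t^jg^{(i)}(d-S_t)\,dt,\qquad i+j\le2.$$

**Lemma 5.2.** Let $g$ be smooth with $\pi^{0,d}(g)=0$. As $h=(a,b-d,\epsilon)\to0$ with $\epsilon\ge0$,
$$\begin{aligned}A_\epsilon g(a,b-a)&=\mu_{00}+a\mu_{10}-\epsilon\mu_{01}+\tfrac12a^2\mu_{20}+R(h)+o(|h|^2),\\ B_\epsilon g(b,b-a)&=\hat\mu_{00}+(b-d)\hat\mu_{10}-\epsilon\hat\mu_{01}+\tfrac12(b-d)^2\hat\mu_{20}+\hat R(h)+o(|h|^2).\end{aligned}$$
Here $R$ and $\hat R$ are quadratic forms. Their coefficients are fixed linear combinations of the moments with $i\le1$.

*Proof.* With the width frozen at $d$, Taylor's formula gives expansions of this form. It remains to treat the integrals in (6) from $d$ to $b-a$.

Uniformly for $u$ between these two widths,
$$T_\epsilon(u)-T_\epsilon(d)=T_0'(d)(u-d)+o(|h|). \tag{13}$$
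Indeed, discounting changes the increment by at most $\epsilon\,\mathbf E|\sigma_u^2-\sigma_d^2|$. This is $o(|h|)$, because continuity of $T_0$ at $d$ forces $\sigma_u\to\sigma_d$ almost surely. The same holds for $\hat T$.

The integrands in (6) are $O(|h|)$. This follows from $\pi^{0,d}(g)=0$, the Lipschitz dependence on the barriers, and (2) for the interval $[0,d]$. The integrals are therefore $O(|h|^2)$, which proves the expansions to first order.

Insert these first-order expansions in (2), whose numerators vanish at $h=0$. Each integrand becomes a linear form in $(a,u-d,\epsilon)$ plus $o(|h|)$, with coefficients linear in the moments with $i+j\le1$. Integration by parts and (13) now give a quadratic form of the stated type, plus $o(|h|^2)$. ∎

Call a smooth function $k$ a *profile* if $k'>0$ on $[0,d]$, $\mu_{00}(k)=-q$, $\hat\mu_{00}(k)=q$, and (12) holds with $g=k$. Profiles exist by Lemmas 3.1 and 5.1, and each has a zero in $(0,d)$. We always modify a profile outside a neighbourhood of $[0,d]$ so that $k'$ lies between two positive constants on $\mathbb R$. This changes no moment.

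For a profile, $(0,d)$ is a $(0,k)$-band. By Lemma 3.5, the $(\epsilon,k)$-band $(a_\epsilon,b_\epsilon)$ is within $O(\epsilon)$ of it. Substitute Lemma 5.2 and (13) in the band equations, first to order one and then to order two. We obtain
$$a_\epsilon=a_1\epsilon+a_2\epsilon^2+o(\epsilon^2),\qquad b_\epsilon=d+b_1\epsilon+b_2\epsilon^2+o(\epsilon^2),$$
where
$$a_1=\frac{\mu_{01}+q_dT_0(d)}{\mu_{10}}<0<b_1=\frac{\hat\mu_{01}-q_u\hat T_0(d)}{\hat\mu_{10}}. \tag{14}$$
By (4), these two signs are equivalent to (12).

By (7) and the choice of $d$, the function $m$ has a second-order expansion at $d$. Hence
$$M(a_\epsilon,b_\epsilon)=m(d)+M_1\epsilon+M_2\epsilon^2+o(\epsilon^2),$$
with
$$M_1=(1-w)a_1+wb_1,\qquad M_2=N-\frac{(1-w)a_1^2}{2\mu_{10}}\,\mu_{20}-\frac{wb_1^2}{2\hat\mu_{10}}\,\hat\mu_{20}. \tag{15}$$
The term $N$ depends on $k$ only through its moments with $i\le1$.

### 5.2. Cancelling the first two orders

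**Proposition 5.3.** There is a profile $k$ with $M_1=M_2=0$, and there is $\varphi\in C_c^\infty(\mathbb R)$ whose twelve moments vanish and which equals $1$ at the zero of $k$.

*Proof.* Evaluations at distinct points are linearly independent functionals on $C_c^\infty$. So at most twelve of them lie in the span of the moments; call these points exceptional. The function $\varphi$ exists whenever the zero of $k$ is not exceptional.

Take a profile with zero $z$, add $s(x-z)^2$, and normalize. For small $s>0$ this is again a profile. Its zero is close to $z$ but different from it, because (3) shows that $\pi^{0,d}$ is not concentrated at $z$. We may thus start from a profile whose zero is not exceptional. The changes below move the zero by arbitrarily small amounts.

*Perturbations near a barrier.* Let $\chi_\delta$ be smooth and nondecreasing, zero on $(-\infty,d-\delta]$, constant on $[d-\delta/2,\infty)$, and scaled so that $\hat\mu_{00}(\chi_\delta)=1$. Lemma 3.3 gives $\chi_\delta\le C/\delta$. By (6), monotonicity in the upper barrier, and (2),
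$$\mu_{00}(\chi_\delta)=\int_{d-\delta}^d\pi^{0,u}(\chi_\delta)\,dT_0(u)\le\frac{\mu_{00}(\chi_\delta)+1}{T_0(d)+\hat T_0(d)}\big(T_0(d)-T_0(d-\delta)\big).$$
Hence $\mu_{00}(\chi_\delta)\to0$ as $\delta\downarrow0$.

Let $\eta_{1,\delta}$ and $\eta_{2,\delta}$ be the first and second primitives of $\chi_\delta$ that vanish to the left of $d-\delta$. Both are nondecreasing. On $[0,d]$,
$$0\le\eta_{1,\delta}\le\delta\chi_\delta\le C,\qquad 0\le\eta_{2,\delta}\le\delta\eta_{1,\delta}.$$
Thus, for $n=1,2$, all moments of $\eta_{n,\delta}$ with $i<n$ tend to zero. This is immediate for $j=0$, and follows from the Cauchy–Schwarz inequality for $j>0$.

These moments define a linear map with finite-dimensional range. Fix a linear right inverse on that range, with values in $C_c^\infty$. It provides functions $\zeta_{n,\delta}$, tending to zero in $C^2$, such that all moments of
$$\tilde\eta_{n,\delta}=\eta_{n,\delta}-\zeta_{n,\delta}$$
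with $i<n$ vanish exactly. Moreover,
$$\mu_{n0}(\tilde\eta_{n,\delta})\to0,\qquad \hat\mu_{n0}(\tilde\eta_{n,\delta})\to1.$$
For $s$ in a bounded subset of $[0,\infty)$ and small $\delta$, the function $k+s\tilde\eta_{n,\delta}$ is a profile, by (4). Its zero tends to that of $k$, uniformly in $s$.

The mirror construction at the lower barrier has the same properties, with $\mu_{n0}\to(-1)^{n+1}$ and $\hat\mu_{n0}\to0$.

*First order.* Suppose $M_1>0$. Adding $s\tilde\eta_{1,\delta}$ leaves the numerators in (14) unchanged. It turns $M_1$ into
$$(1-w)a_1+wb_1\frac{\hat\mu_{10}}{\hat\mu_{10}+s}+o(1),\qquad\delta\downarrow0.$$
This is negative for a large fixed $s$ and small $\delta$, so an intermediate value of $s$ gives $M_1=0$. If $M_1<0$, use the mirror perturbation.

*Second order.* Start from the profile just obtained, and suppose $M_2>0$. Adding $s\tilde\eta_{2,\delta}$ preserves all moments with $i\le1$, and so preserves $M_1=0$. By (15), it decreases $M_2$ by
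$$s\Big(\frac{wb_1^2}{2\hat\mu_{10}}+o(1)\Big).$$
A value of $s$ that stays bounded as $\delta\downarrow0$ therefore gives $M_2=0$. If $M_2<0$, use the mirror perturbation. ∎

### 5.3. Proof of Theorem 2.5

Take $k$ and $\varphi$ from Proposition 5.3.

*Step 1: a family of marginal costs.* For a small $s_0>0$, put
$$\omega(u)=\frac{s_0}2\sin\big(\log\log\log(e^e+1/u)\big),\qquad u>0.$$
Then $|u\omega'(u)|\le s_0/2$, and for every fixed $L$,
$$\sup_{\epsilon^3\le u\le L\epsilon}|\omega(u)-\omega(\epsilon)|\to0\qquad\text{as }\epsilon\downarrow0. \tag{16}$$
Let $\psi$ be a convex $C^1$ function, to be chosen below, with $\psi=0$ on $(-\infty,0]$ and $\psi'\le1$. For $|s|\le s_0$ define
$$k_s(x)=k(x)+s\varphi(x)+\big(s-\omega(x-d)\big)\psi(x-d),$$
where the last term is zero for $x\le d$. These functions are $C^1$, since $\psi'(u)$ and $\psi(u)/u$ tend to zero as $u\downarrow0$.

Choose $s_0$, independently of $\psi$, so that all $k_s'$ lie between two fixed positive constants and the zero $z(s)$ of $k_s$ is strictly decreasing in $s$. The latter is possible because $\varphi(z(0))=1$.

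The pair $(0,d)$ is a $(0,k_s)$-band. By Lemma 3.5, there is $L$, independent of $s$ and $\psi$, such that for $\epsilon\le1$ the bands of $k$ and of all $k_s$ satisfy
$$|a|+|b-d|\le L\epsilon. \tag{17}$$

Write $M_\epsilon(g)$ for the value of $M$ at the $(\epsilon,g)$-band. For small $\epsilon$ put
$$\kappa(\epsilon)=\epsilon^3+|M_\epsilon(k)-m(d)|+\sup\big(|A_\epsilon\varphi(a,b-a)|+|B_\epsilon\varphi(b,b-a)|\big),$$
with the supremum over all pairs satisfying (17). This function does not depend on $\psi$. By Lemma 5.2 and Proposition 5.3, $\kappa(\epsilon)=o(\epsilon^2)$.

We can therefore choose $\psi$ so that $\psi'(b_1\epsilon/8)\ge\sqrt{\kappa(\epsilon)}/\epsilon$ for all small $\epsilon$. Then
$$\gamma(\epsilon):=\epsilon\,\psi(b_1\epsilon/4)\ge\frac{b_1}8\,\epsilon\sqrt{\kappa(\epsilon)},\qquad\text{so}\qquad\kappa(\epsilon)=o(\gamma(\epsilon)). \tag{18}$$

In the band equations, $k_s-k$ contributes $O(\kappa(\epsilon)+\psi(L\epsilon))=o(\epsilon)$. So $b=d+b_1\epsilon+o(\epsilon)$, uniformly in $s$. In particular $b\ge d+b_1\epsilon/2$ for small $\epsilon$. Lemma 3.3, with $\delta=b_1\epsilon/4$, gives at all these bands
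$$B_\epsilon[\psi(\cdot-d)](b,b-a)\ge\gamma(\epsilon)/C. \tag{19}$$

*Step 2: a comparison.* Let $g$ and $\tilde g$ belong to $\{k\}\cup\{k_s:|s|\le s_0\}$. Suppose that, for some $p>0$ and $|u|\le v$,
$$\tilde g(x)-g(x)\ge u\varphi(x)+p\,\psi(x-d)-v\epsilon^3\qquad\text{for }x\le d+L\epsilon. \tag{20}$$
We claim that, for small $\epsilon$,
$$M_\epsilon(g)-M_\epsilon(\tilde g)\ge p\,\gamma(\epsilon)/C-Cv\,\kappa(\epsilon). \tag{21}$$
Neither $C$ nor the range of $\epsilon$ depends on $g,\tilde g,p,u,v$.

Let $(a,b)$ and $(\tilde a,\tilde b)$ be the two bands, with widths $r$ and $\tilde r$. Inequalities (9) and the band equations give
$$\begin{aligned}A_\epsilon g(a,\tilde r)-A_\epsilon g(\tilde a,\tilde r)&\ge A_\epsilon(\tilde g-g)(\tilde a,\tilde r),\\ B_\epsilon\tilde g(b,r)-B_\epsilon\tilde g(\tilde b,r)&\ge B_\epsilon(\tilde g-g)(b,r).\end{aligned}$$
The left sides are $a-\tilde a$ and $b-\tilde b$, multiplied by factors lying between two positive constants. By (19), (20) and the definition of $\kappa$,
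$$a-\tilde a\ge-Cv\,\kappa(\epsilon),\qquad b-\tilde b\ge p\,\gamma(\epsilon)/C-Cv\,\kappa(\epsilon).$$
By (7), near $(0,d)$ the difference quotients of $M$ in each variable lie in $[1/C,1]$. This proves (21).

*Step 3: a unique root.* Define
$$\Delta_\epsilon(s)=M_\epsilon(k_s)-m(d).$$
It is continuous in $s$ by Lemma 3.5. For $s<s'$, apply (21) to $g=k_s$ and $\tilde g=k_{s'}$, with $p=u=v=s'-s$. By (18), for all small $\epsilon$ the function $\Delta_\epsilon$ is strictly decreasing on $[-s_0,s_0]$.

Next fix $0<p<s_0/4$, and take $s=\omega(\epsilon)+2p$. For small $\epsilon$, condition (20) holds with $g=k$, $\tilde g=k_s$, $u=s$ and $v=3s_0$. For $x-d\ge\epsilon^3$ this follows from (16), and otherwise from $\psi(x-d)\le\epsilon^3$. Since $|M_\epsilon(k)-m(d)|\le\kappa(\epsilon)$, we obtain
$$\Delta_\epsilon(\omega(\epsilon)+2p)<0.$$
Taking instead $s=\omega(\epsilon)-2p$, $g=k_s$, $\tilde g=k$ and $u=-s$ gives $\Delta_\epsilon(\omega(\epsilon)-2p)>0$.

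So $\Delta_\epsilon$ has exactly one zero $s_\epsilon$, and it lies in $(-s_0,s_0)$. As $p$ is arbitrary,
$$s_\epsilon-\omega(\epsilon)\to0. \tag{22}$$

*Step 4: the game.* The function $Y(s)=m(d)-z(s)$ is continuous and strictly increasing. Let $s(y)$ be its inverse, extended by the constants $-s_0$ on the left and $s_0$ on the right. Define
$$c(x,y)=\int_0^xk_{s(y)}\big(z(s(y))+u\big)\,du.$$
This is a running cost, and $c_{xx}$ lies between two positive constants.

The best response to $y$ is the band of $k_{s(y)}$ translated by $-z(s(y))$. Since $f(x)=x$,
$$\Phi_\epsilon(y)=Y(s(y))+\Delta_\epsilon(s(y)).$$
In $[Y(-s_0),Y(s_0)]$ the only fixed point is $Y(s_\epsilon)$. There is none outside this interval, because $\Delta_\epsilon(s_0)<0<\Delta_\epsilon(-s_0)$. This proves (i).

By (17), the equilibrium is
$$(a^*_\epsilon,b^*_\epsilon)=\big(-z(s_\epsilon),\,d-z(s_\epsilon)\big)+O(\epsilon).$$
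By (22), the limit points of $s_\epsilon$ fill $[-s_0/2,s_0/2]$. This proves (ii). ∎

**Remark 5.4.** The equilibrium mean $Y(s_\epsilon)$ has no limit either. Adding $2+\arctan y$ to $c$ changes no equilibrium, and adds $2+\arctan Y(s_\epsilon)$ to $\epsilon$ times the equilibrium cost. For at least one of these two running costs, the normalized equilibrium cost from $x=0$ therefore also fails to converge.

## 6. Examples

The three subsections prove the three parts of Corollary 2.6.

### 6.1. Brownian motion

By scaling, take unit variance and $d=1$. The measure $\nu_1$ has density $2(1-x)$. By Itô's formula, $W=W_{1,g}$ solves
$$\tfrac12W''=\pi^{0,1}(g)-g,\qquad W'(0)=W'(1)=0.$$
So $V'_{1,g}$ is a strictly concave probability density that vanishes at zero. The ratio $V'_{1,g}(x)/(2x)$ is strictly decreasing, and hence $V_{1,g}(x)>x^2$ on $(0,1)$. It follows that
$$\nu_1(V_{1,g})>\int_0^12(1-x)x^2\,dx=\frac16.$$
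For $g(x)=x^n$, the density is proportional to $x-x^{n+1}$, so $V_{1,g}(x)\to x^2$ as $n\to\infty$. Thus $\theta_-=1/6$, and the infimum is not attained. By symmetry $\theta_+=5/6$. Theorems 2.4 and 2.5 and Remark 4.1 give Corollary 2.6(i).

### 6.2. Strictly stable processes

Again take $d=1$. We use two results of Kyprianou and Watson (2013). By their Theorem 5, $\nu_1$ is the $\mathrm{Beta}(\alpha\rho,\alpha\hat\rho+1)$ law. By their Theorem 1 and Corollary 2, the potential density of $X$ killed on leaving $[0,1]$ is
$$G(x,z)=C\int_{x\vee z}^1x^{\alpha\hat\rho}(u-x)^{\alpha\rho-1}\,z^{\alpha\rho}(u-z)^{\alpha\hat\rho-1}\,u^{-\alpha}\,du.$$
It is bounded and continuous, since $\alpha>1$.

For almost every initial point, the derivative of $X^{0,1}_t$ with respect to that point is the indicator that the uncontrolled path has not left $[0,1]$ by time $t$. Consequently
$$W_{1,g}(x)=\int_0^x\int_0^1G(v,z)\,dg(z)\,dv,$$
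first for smooth $g$, and then for all $g$ by uniform approximation.

The formula for $G$ shows that $V_{1,g}$ is the distribution function of $\xi(1-\beta')$. Here $\beta'$ has law $\nu_1$, and $\xi$ corresponds to the integration variable $u$: it is independent of $\beta'$ and has a density on $(0,1)$. With a further independent $\beta$ of law $\nu_1$,
$$\nu_1(V_{1,g})=\mathbf P\big(\xi(1-\beta')\le\beta\big)>\mathbf P(\beta+\beta'>1).$$
For $g(z)=z^n$ the mixing variable $z$ concentrates at $1$ as $n\to\infty$, and so does $\xi\ge z$. This identifies $\theta_-$ and shows that the infimum is not attained. Applying the argument to $-X$ gives $\theta_+$. Theorems 2.4 and 2.5 and Remark 4.1 then give Corollary 2.6(ii).

### 6.3. Compound Poisson processes

Let $\Pi$ be the jump measure. The process $I$ visits $(0,d]$ before $\sigma_d$ only if the first positive jump is at most $d$. After that jump, the expected time until $\sigma_d$ is at most $1/\Pi((d,\infty))$. Since $\mathbf E\sigma_d\ge1/\Pi((0,\infty))$,
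$$\nu_d(V_{d,g})\le\nu_d((0,d])\le\frac{\Pi((0,d])}{\Pi((d,\infty))}\to0\qquad\text{as }d\downarrow0.$$
So $\theta_-=0$, and symmetrically $\theta_+=1$. Theorem 2.5 gives Corollary 2.6(iii).

The cost built in Section 5 is only $C^2$ in $x$. We close with an explicit $C^\infty$ example. Let $X$ be the difference of two independent Poisson processes of rate one, with $q_u=q_d=1/2$ and $f(x)=x$. For $b-a<1$ we have $\pi^{a,b}=(\delta_a+\delta_b)/2$, and the band equations are
$$k(b)=-k(a)=1+\epsilon/2.$$

Take a smooth $\chi$ with $\chi(0)=0$ and $\chi(v)=1$ for $|v|\ge1$. For a small $p>0$, take a smooth nondecreasing function $s$ with $s(y)=y$ for $|y|\le2p$ and $|s(y)|\le\min(|y|,3p)$. Put
$$H(v,y)=\frac v4+\chi(v)s(y)+\Big(p\sin\frac1{v-1}-s(y)\Big)e^{-1/(v-1)}\mathbf 1_{\{v>1\}}.$$
If $p$ is small enough, then $1/8\le H_v\le1/2$. Let $c_x(\cdot,y)$ be the inverse of $H(\cdot,y)$, with $c(0,y)=0$. This is a $C^\infty$ running cost.

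For $0<\epsilon\le1$, the optimal barriers are $H(\pm(1+\epsilon/2),y)$, and their distance is less than one. Therefore
$$\Phi_\epsilon(y)=s(y)+\tfrac12e^{-2/\epsilon}\big(p\sin(2/\epsilon)-s(y)\big).$$
For $|y|>2p$ we have $|\Phi_\epsilon(y)|<|y|$. Hence the equilibrium is unique for every $\epsilon\in(0,1]$, and its stationary mean is $p\sin(2/\epsilon)$.
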